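# THE STABILITY RADIUS OF LOCAL MINIMIZERS OF REGULARIZED LEAST SQUARES: SIGNALS VERSUS IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many nonconvex regularized least squares problems and almost all data, every local minimizer extends continuously to a neighborhood of the data. We ask for the size of a neighborhood common to all local minimizers. We consider denoising with first-order differences on a grid of $p$ samples, the data being a bounded function with a point of continuity plus white Gaussian noise of fixed level. For the truncated quadratic potential, the radius is of order $1/p$ for signals, and also for images under strong noise. For images under weak noise it is $\exp(-\Theta(p))$, with probability tending to one. For the Lorentzian and Gaussian potentials with a large weight, we obtain an exponentially small radius on a fixed fraction of a suitable box of two-dimensional images, whose side lengths do not depend on $p$.

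**Key words.** stability analysis, regularized least squares, local minimizers, weak membrane, percolation, image denoising

## 1. Introduction

A classical way to remove noise from a signal or an image $y$ while keeping its edges is to minimize

$$\mathcal E(x,y):=\|x-y\|^2+\beta\sum_e\phi(G_ex). \tag{1}$$

Here $x,y\in\mathbb R^p$ are indexed by the grid $\Lambda=\{1,\dots,n\}^d$, so that $p=n^d$. The sum runs over the edges $e=\{u,v\}$ joining adjacent pixels, $G_ex=x_u-x_v$, and $\beta>0$. We speak of signals if $d=1$ and of images if $d\ge2$. Three standard potential functions are

$$\begin{array}{ll}\text{Lorentzian}&\phi(t)=t^2/(1+t^2),\\ \text{Gaussian}&\phi(t)=1-\exp(-t^2),\\ \text{Truncated quadratic}&\phi(t)=\min\{t^2,1\}.\end{array}\tag{2}$$

Their usual scale parameter is removed by rescaling $x$, $y$ and $\beta$. The last potential gives the weak string and the weak membrane of Blake and Zisserman [2].

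These objective functions can have many local minimizers, and algorithms often stop at one which is not global. Durand and Nikolova [6] therefore studied the stability of *all* local minimizers. For a large class of regularization terms and injective observation operators, they proved that, outside a closed negligible set of data, each local minimizer extends to a smooth function of the data. Generic stability is also known for semialgebraic problems [5]. These results do not estimate the neighborhood on which the extension exists. Quantitative results are available for convex regularization [4] and for global minimizers. In particular, the thresholding property found by Nikolova [10] implies that a global minimizer for the truncated quadratic persists, as a local minimizer, on a ball whose radius does not depend on $p$. Marginally stable states are also studied in the physics of glasses [9]. We know of no estimate for the radius common to all local minimizers of (1).

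Our main result, Theorem 4.1, concerns the truncated quadratic with any $\beta>0$, and data obtained by adding white Gaussian noise to a bounded function with a point of continuity. For signals the common radius is of order $1/p$ at every noise level. For images it is of order $1/p$ if the noise is strong, but lies between $\exp(-Cp)$ and $\exp(-cp)$ if the noise is weak. In the latter case an exponentially small change of one pixel leaves no local minimizer near one of the original minimizers. Theorem 3.3 shows that the corner of the potential is not the cause. For the two smooth potentials in (2), with $d=2$ and $\beta$ large, the radius is exponentially small on a fixed fraction of a suitably chosen box of data.

The upper bounds use a second moment argument, borrowed from the transversality method for Bernoulli convolutions [11] and related to random subset sums [8]. Chulaevsky [3] observed, for random Schrödinger operators, that exponentially decaying influences of binary variables add up to a smooth distribution when $d\ge2$. In our problem the binary variables label local minimizers, and their influences are not additive.

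## 2. Motivation and definitions

We use the notion of minimizer function from [6].

**Definition 2.1.** *A minimizer function on an open set $O\subset\mathbb R^p$ is a map $\mathcal X:O\to\mathbb R^p$ such that $\mathcal X(y)$ is a strict local minimizer of $\mathcal E(.,y)$ for each $y\in O$.*

Data are recorded with finite precision, so the size of $O$ matters.

**Definition 2.2.** *For a local minimizer $\hat x$ of $\mathcal E(.,y)$, let $\rho(\hat x,y)$ be the supremum of the numbers $\rho$ such that $\{y':\|y'-y\|_\infty<\rho\}$ carries a continuous minimizer function with $\mathcal X(y)=\hat x$. It is $0$ if there is no such function. The stability radius of $y$ is*

$$\rho(y):=\inf\{\rho(\hat x,y):\hat x\text{ is a local minimizer of }\mathcal E(.,y)\}.$$

Our upper bounds on $\rho(y)$ come from perturbing a single pixel. Hence all the results hold for Euclidean balls as well.

**Example 1.** Take the truncated quadratic with two samples, and put $t=y_1-y_2$.

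- If $|t|>1$, then $\hat x=y$ is a local minimizer, with radius $(|t|-1)/2$.
- If $|t|<1+2\beta$, there is a local minimizer with $\hat x_1-\hat x_2=t/(1+2\beta)$. Its radius is $(1+2\beta-|t|)/2$.

The global minimizer changes branch at $|t|=\sqrt{1+2\beta}$, away from the ends of both branches.

**Example 2.** Take $p/2$ uncoupled copies of Example 1, with white Gaussian data. Typically there are exponentially many local minimizers. Yet they can disappear only on $2p$ hyperplanes, and the radius is of order $1/p$. Thus the number of local minimizers does not by itself force an exponentially small radius.

Throughout, $\mathbf 1_s$ is the indicator of the pixel $s$, the relation $u\sim v$ means adjacency, $|U|$ is the Lebesgue measure of $U\subset\mathbb R$, and

$$\theta:=\frac{2d\beta}{1+2d\beta}.$$

The letters $c,C$ denote positive constants independent of $n$. We treat the smooth potentials in §3 and the truncated quadratic in §4.

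## 3. Smooth objective function

We start with two lemmas, both of which are used again in §4. The first one collects standard consequences of the maximum principle.

**Lemma 3.1.** *Consider a subgraph of the grid, with graph distance $D$ and edge weights $0<b_e\le\beta$. Put $A=I+\sum_eb_eG_e^TG_e$ and $g=A^{-1}$. Then:*

*(i) The matrix $g$ is symmetric, its entries are nonnegative, and its rows sum to $1$.*

*(ii) Let $r\ge0$ be an integer. If $|(Ax)_w|\le\delta$ for $D(v,w)<r$ and $|x_w|\le X$ for $D(v,w)\le r$, then $|x_v|\le\delta+\theta^rX$. Moreover, $g(v,u)\le\theta^{D(u,v)}g(u,u)$.*

*(iii) If $u$ and $v$ are joined by a path of $\ell\ge0$ edges of weight at least $b$, then $g(v,u)\ge(1-\theta)^{\ell+1}b^\ell$.*

*(iv) For every edge $e$ of the subgraph, $b_e|G_eg(.,u)|\le\theta$.*

*Proof.* The matrix $A$ has nonpositive off-diagonal entries and row sums $1$, which gives (i). The identity

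$$A_{ww}x_w=(Ax)_w+\sum_{w'}b_{ww'}x_{w'} \tag{3}$$

yields $|x_w|-\delta\le\theta\max_{w'}(|x_{w'}|-\delta)_+$ when $|(Ax)_w|\le\delta$, where $w'$ runs over the neighbors of $w$ in the subgraph. Iteration proves the first part of (ii). With $\delta=0$, the same inequality shows that $g(.,u)$ is maximal at $u$, and the second part follows.

For (iii), apply (3) to $x=g(.,u)\ge0$ along the path, using $A_{ww}\le(1-\theta)^{-1}$.

For (iv), suppose $G_eg(.,u)\neq0$. Let $W$ be the set where $g(.,u)$ is at least the larger of its two values on $e$. Then $u\in W$ and $e$ leaves $W$. Summing the equations over $W$ gives

$$\sum_{w\in W}g(w,u)+\sum_{e'\text{ leaving }W}b_{e'}|G_{e'}g(.,u)|=1.$$

It remains to use $g(u,u)\ge1-\theta$. □

**Remark 1.** The proof of (iii) applies to any symmetric matrix with nonpositive off-diagonal entries, positive row sums, and diagonal entries at most $1+2d\beta$.

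The next lemma gives a condition under which $2^N$ intervals of length $2^{-N}$ cover a set of measure of order one.

**Lemma 3.2.** *Let $\zeta_1,\dots,\zeta_N$ be independent random variables, each taking values in an interval and having a density bounded by $M$. Let $\lambda_1,\dots,\lambda_N>0$. For $J\subset\{1,\dots,N\}$, let $F_J(\zeta)$ be a continuous function such that*

1. *$F_J$ is nonincreasing in $\zeta_k$ if $k\notin J$;*
2. *$F_J-\lambda_k\zeta_k$ is nondecreasing in $\zeta_k$ if $k\in J$.*

*Put $\varepsilon=2^{-N}$ and $U=\bigcup_J(F_J,F_J+\varepsilon)$. Then*

$$\mathbb E\,\frac1{|U|}\le1+2M\sum_{k=1}^N\frac{2^{-k}}{\lambda_k}. \tag{4}$$

*Proof.* Let $\chi$ be the sum of the indicators of the $2^N$ intervals. Since $\int\chi=1$, the Cauchy–Schwarz inequality gives

$$\frac1{|U|}\le\int\chi^2\le\varepsilon\,\#\{(J,J'):|F_J-F_{J'}|<\varepsilon\}.$$

The pairs with $J=J'$ contribute $1$. There are $4^N2^{-k}$ ordered pairs whose symmetric difference has least element $k$. For such a pair, $F_J-F_{J'}$ is monotone in $\zeta_k$, at rate at least $\lambda_k$. Conditioning on the other variables gives $\mathbb P(|F_J-F_{J'}|<\varepsilon)\le2M\varepsilon/\lambda_k$. Summation yields (4). □

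**Remark 2.** Below, $\lambda_k$ is the influence of the $k$-th nearest bistable pixel, and $\lambda_k=\exp(-Ck^{1/d})$. For $d\ge2$ the right side of (4) is then bounded in $N$, however large $C$ is. This is where images differ from signals.

Let $\phi$ be Lorentzian or Gaussian. As in [6], let $\Omega_0^c$ be the set of data for which $\mathcal E(.,y)$ has a stationary point with singular Hessian. It is closed and negligible [6, §3]. For other data the stationary points are nondegenerate and form a compact set. They are therefore finitely many, and $\rho(y)>0$.

**Theorem 3.3.** *Let $d=2$, let $\phi$ be Lorentzian or Gaussian, and let $\beta$ be large enough. There are $c>0$ and three nondegenerate compact intervals, all independent of $n$, with the following property. For every large $n$ there is a box $\Pi=\prod_{v\in\Lambda}I_v$, each $I_v$ being one of these intervals, such that*

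$$\rho(y)\le\exp(-cp)\quad\text{and}\quad\operatorname{dist}(y,\Omega_0^c)\le\exp(-cp)$$

*on a subset of $\Pi$ of relative volume at least $c$.*

*Proof.* Put $\psi=\beta\phi'/2$, so that

$$\tfrac12\partial_{x_v}\mathcal E(x,y)=x_v-y_v+\sum_{w\sim v}\psi(x_v-x_w).$$

We have $\beta/2\le\psi'\le\beta$ on $[-1/4,1/4]$. On $[2,\infty)$ the function $\psi$ is positive, and $\psi'$ is negative and increases to $0$. Let $t_0<t_1<t_2$ be the points of $[2,\infty)$ where $\psi'$ equals $-3/4$, $-2/3$ and $-1/2$. Put

$$h=\beta^{1/3},\qquad\eta=101\,\beta^{-1/6}.$$

As $\beta\to\infty$,

$$t_2+\psi(t_0)=o(h),\qquad\psi'(h/2)\to0,\qquad\eta=o\big(\min\{t_1-t_0,\,t_2-t_1\}\big). \tag{5}$$

Indeed, for the Lorentzian, the $t_i$, their gaps and $\psi(t_0)$ are of order $\beta^{1/4}$. For the Gaussian, $t_i\sim(\log\beta)^{1/2}$, while the gaps and $\psi(t_0)$ are of order $(\log\beta)^{-1/2}$. We fix a large $\beta$, and then a large integer $R$.

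*The box.* Consider the pixels $(iR,jR)$ with $1\le i,j\le n/R-1$. Call $s=(R,R)$ the sensor. Call the others switches, and number them $z_1,\dots,z_N$ by increasing distance from $s$. Then $\|z_k-s\|_1\le C\sqrt k$ and $N\ge cp$. We take $I_v=[h,h+1]$ at the switches, and $I_v=[-\beta^{-1/6},\beta^{-1/6}]$ at the other pixels $v\ne s$. The interval $I_s$ is given in (8).

*A family of branches.* Fix $J\subset\{1,\dots,N\}$. Call $z_k$ attached if $k\in J$ and detached otherwise. Let $\Gamma_J$ be the grid without $s$ and the detached switches. Define $\mathcal E_J$ by modifying the edge terms of $\mathcal E$ as follows:

- on the edges of $\Gamma_J$, continue $\psi$ along its tangents outside $[-1/4,1/4]$;
- on an edge from a detached switch $z$ to $w$, use $\psi(\max\{x_z-x_w,h/2\})$;
- on an edge from $s$ to $w$, use $\psi(\max\{x_s-x_w,t_0\})$.

The primitives are chosen so that $\mathcal E_J=\mathcal E$ where no modification is active.

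Fix $x_s=t\in[t_1,h]$. Let $H$ be half the Hessian of $\mathcal E_J$ in the other variables; it exists almost everywhere, the gradient being Lipschitz. Let $S$ be the diagonal matrix which changes the signs of the detached coordinates. Then $SHS$ has nonpositive off-diagonal entries. Its row sums are at least $1/4$ at the neighbors of $s$, and at least $1-8|\psi'(h/2)|\ge1/4$ elsewhere. Hence $H\succeq I/4$. Under the constraint $x_s=t$, the function $\mathcal E_J$ therefore has a unique stationary point $x^J(t)$, which is its minimizer. It does not depend on $y_s$.

We claim that

$$|x^J_v(t)|\le\eta\quad\text{for all }v\in\Gamma_J. \tag{6}$$

Using secant slopes as weights, write the equations on $\Gamma_J$ as a linear system with the matrix $A$ of Lemma 3.1, where $\beta/2\le b_e\le\beta$. The right side has modulus at most $\beta^{-1/6}$, except at the attached switches and at the neighbors of the removed pixels, where it has modulus at most $2h$. Each such exceptional pixel $u$ starts a straight path in $\Gamma_J$ with $\ell=\lceil\sqrt\beta\rceil$ vertices. Summing over this path, we have for every $x$

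$$x_u^2\le\frac2\ell\sum_wx_w^2+2\ell\sum_e(G_ex)^2\le10\,\beta^{-1/2}x^TAx.$$

The choice $x=g(.,u)$ gives $g(u,u)\le10\beta^{-1/2}$. For $R$ large, the sum of $\theta^{\|v-u\|_1}$ over the exceptional pixels $u$ is at most $5$, for all $v$, $J$ and $n$. Lemma 3.1(i)–(ii) now gives $|x_v^J(t)|\le\beta^{-1/6}+100h\beta^{-1/2}=\eta$.

At a detached switch, $x^J_z(t)\ge h-4\psi(t_0)$. Together with (5) and (6), this shows that no modification is active near $x^J(t)$. Thus $\mathcal E_J=\mathcal E$ near the arc $\mathcal K_J=x^J([t_1,h])$, the point $x^J(t)$ is smooth in $(t,y)$, and

$$\nabla\mathcal E(x^J(t),y)=2\,(Y_J(t)-y_s)\,\mathbf 1_s,\qquad Y_J(t):=t+\sum_{w\sim s}\psi(t-x^J_w(t)). \tag{7}$$

*The end of a branch.* Put $Y(t)=t+4\psi(t)$. Let $Y_*$ and $F_J$ be the minima of $Y$ and $Y_J$ on $[t_1,h]$. By (6), $|Y_J-Y|\le3\eta$, so $|F_J-Y_*|\le3\eta$. Set

$$I_s=[Y_*-3\eta,\,Y_*+4\eta]. \tag{8}$$

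Since $Y'\le-1$ on $[t_1,t_2]$, we have $Y(t_1)\ge Y_*+t_2-t_1$. Also $Y(h)\ge h$ and $Y_*\le Y(t_2)=o(h)$. By (5), both $Y_J(t_1)$ and $Y_J(h)$ exceed $\max I_s$. In particular, $F_J$ is attained at an interior point $t^*$.

Let $\varepsilon=2^{-N}$, with $n$ so large that $\varepsilon\le\eta$, and suppose that $y_s\in(F_J,F_J+\varepsilon)$. This interval lies in $I_s$. Differentiating (7) at $t^*$ shows that the Hessian at $x^J(t^*)$ is singular. Replacing $y_s$ by $F_J$ therefore gives a point of $\Omega_0^c$ within $\varepsilon$ of $y$.

The derivative of $t\mapsto\mathcal E(x^J(t),y)$ is negative at $t^*$ and positive at $h$. This function thus has a local minimum at some $\hat t\in(t^*,h)$. Since $x^J(t)$ minimizes $\mathcal E_J$ for $x_s=t$, the point $\hat x=x^J(\hat t)$ is a local minimizer of $\mathcal E(.,y)$.

If $\rho(\hat x,y)>\varepsilon$, there is a continuous path $x(\tau)$ of stationary points of $\mathcal E(.,y-\tau\mathbf 1_s)$, $0\le\tau\le\varepsilon$, starting at $\hat x$. The set of $\tau$ with $x(\tau)\in\mathcal K_J$ is closed. It is also open. Indeed, (7) excludes the endpoints of $\mathcal K_J$, and nearby stationary points of $\mathcal E$ are stationary for $\mathcal E_J$, hence lie on $\mathcal K_J$. At $\tau=\varepsilon$ we obtain $Y_J(t)=y_s-\varepsilon<F_J$ for some $t$, which is impossible. Hence $\rho(y)\le\varepsilon$.

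*The volume.* Differentiation with respect to the datum at a switch gives

$$\frac{\partial Y_J(t)}{\partial y_{z_k}}=\sum_{w\sim s}|\psi'(t-x^J_w(t))|\,H^{-1}(w,z_k).$$

The entries of $(SHS)^{-1}$ are nonnegative, so this derivative is nonpositive if $k\notin J$. If $k\in J$, all its terms are nonnegative, and a neighbor of $s$ is joined to $z_k$ in $\Gamma_J$ by at most $\|z_k-s\|_1+3$ edges. By Remark 1 and the bound $|\psi'(t-x_w^J)|\ge|\psi'(h+1)|$, the derivative is then at least $\lambda_k=\exp(-C\sqrt k)$.

These monotonicity properties pass to the minimum $F_J$. Draw $y$ uniformly from $\Pi$, and condition on its values outside $\{s,z_1,\dots,z_N\}$. Lemma 3.2, with $\zeta_k=y_{z_k}$, gives $\mathbb E(1/|U|)\le C$. By Jensen's inequality,

$$\mathbb P(y_s\in U)=\frac{\mathbb E|U|}{7\eta}\ge\frac1{7\eta C}.$$

Since $\varepsilon\le\exp(-cp)$, the theorem follows. □

## 4. Objective function involving truncated quadratic regularization

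From now on $\phi(t)=\min\{t^2,1\}$. We no longer choose the data, since the noise will supply the switches and the sensors. We make two assumptions.

**H1.** *We have $y=y^\circ+\sigma\xi$, where the $\xi_v$ are independent standard Gaussian variables and $\sigma>0$ does not depend on $n$.*

**H2.** *We have $y_v^\circ=f(v/n)$, where $f:[0,1]^d\to\mathbb R$ is bounded and has at least one point of continuity.*

**Theorem 4.1.** *Let $\beta>0$, and suppose that H1 and H2 hold. There are positive $\sigma_0,\sigma_1,\gamma$, depending only on $d$ and $\beta$, for which the following holds. The constants $c,C$ depend on $d,\beta,\sigma,f$.*

*(i) If $d=1$, or if $d\ge2$ and $\sigma\ge\sigma_1$, then for $n\ge4$ and $0<\varepsilon\le1/2$,*

$$1-\exp(-cp\varepsilon)\le\mathbb P(\rho(y)\le\varepsilon)\le Cp\varepsilon.$$

*(ii) If $d\ge2$ and $\sigma\le\sigma_0$, then with probability tending to $1$ as $n\to\infty$,*

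$$\exp(-Cp)\le\rho(y)\le\exp(-cp).$$

*Moreover, with probability tending to $1$, there are a local minimizer $\hat x$ of $\mathcal E(.,y)$, a pixel $s$ and $0<\varepsilon\le\exp(-cp)$ such that every local minimizer $x'$ of $\mathcal E(.,y+\varepsilon\mathbf 1_s)$ satisfies $\|x'-\hat x\|_\infty\ge\gamma$.*

**Remark 3.** The theorem concerns the least stable local minimizer, and does not say that a given algorithm reaches it. The constant $c$ which we obtain in (ii) is very small. For images, the noise levels between $\sigma_0$ and $\sigma_1$ are not covered.

The proof uses one lemma and three propositions, which are proved in the appendix. For an edge set $B$, put

$$g_B=\Big(I+\beta\sum_{e\in B}G_e^TG_e\Big)^{-1}.$$

For a point $x$, define its set of unbroken edges and its margin by

$$B(x):=\{e:|G_ex|<1\},\qquad\mu(x):=\min_e\big||G_ex|-1\big|.$$

The next lemma is known in substance. Part (i) is the usual description of the model [2], and part (ii) is the thresholding property of [10].

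**Lemma 4.2.** *Consider (1) on any subgraph of the grid.*

*(i) A point $x$ is a local minimizer if and only if $\mu(x)>0$ and $x=g_{B(x)}y$. It is then strict, $\|x-y\|_\infty\le2d\beta$, and $\rho(x,y)\ge\mu(x)/2$. The set $B(x)$ is constant along any continuous path of local minimizers for varying data.*

*(ii) Every global minimizer has margin at least $\mu_0$, where $\mu_0>0$ depends only on $d$ and $\beta$.*

This description leads to the following estimates.

**Proposition 4.3.** *Statement (i) of Theorem 4.1 holds. Furthermore, for all $d$ and $\sigma$, we have $\mathbb P(\rho(y)\le\varepsilon)\le Cp\,2^{dp}\varepsilon$.*

We turn to the construction behind (ii), so let $d\ge2$. Put $\delta=\min\{\beta,1-\theta\}/100$, and fix an integer $r\ge6$ such that

$$(\delta+2d\beta)\theta^r\le\delta,\qquad(3+2\beta)\theta^{r-3}\le\min\{\delta,\mu_0/4\}. \tag{9}$$

Adding the same constant to $x$ and $y$ leaves $\mathcal E$ unchanged. By H2 we may thus assume that $|y^\circ|\le\delta/2$ on a cube made of $m^d$ cubic blocks of side $4r+1$, with $m\ge cn$.

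In a block with center $o$, the *core* is the set of pixels $v$ with $\|v-o\|_\infty\le r$. The *tip* is $z=o+(3,\dots,3)$, and its *anchor* is $z'=z-(1,0,\dots,0)$. The other $2d-1$ neighbors of $z$ are its *guards*. We distinguish three types of blocks.

- In a *plain* block, $|y|\le\delta$ everywhere.
- In a *switch* block, $y_z\in[1+\beta/4,\,1+\beta/2]$, the guards have data in $[-3,-2]$, and $|y|\le\delta$ elsewhere.
- In a *sensor* block, the conditions are the same except that $y_z\in[1+3\beta/4,\,2+2\beta]$.

Blocks of the last two types are called *marked*, and their tips are called switches and sensors. Choose $\sigma_0$ so that, for $\sigma\le\sigma_0$, we have $|\sigma\xi|\le\delta/2$ on a given block with probability at least $1-4^{-2d}$. Each block is then plain with at least this probability. Each marked type has probability at least some $\pi_0>0$, independent of the block and of $n$.

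Remove the tips and the guards of all marked blocks, and call the remaining graph $\Lambda_0$. Let $x^0$ be a global minimizer of (1) on $\Lambda_0$, ties being resolved by a fixed ordering of the edge sets. Put $B_0=B(x^0)$. For a set $K$ of switches and sensors, let

$$B_K=B_0\cup\{\{z,z'\}:z\in K\},\qquad g_K=g_{B_K},\qquad x^K=g_Ky,$$

where the matrices act on all of $\Lambda$. Thus the tips in $K$ are attached to their anchors, and the other removed pixels are isolated. For a sensor $s$ and a set $J$ of switches, define

$$F_{s,J}:=x^J_{s'}+1+\beta+\beta g_J(s',s'). \tag{10}$$

This is the value of $y_s$ at which the sensor breaks away from its anchor.

**Proposition 4.4.** *We have $1+\beta-3\delta\le F_{s,J}\le1+2\beta+3\delta$. If $0<\varepsilon\le\delta$ and $y_s\in(F_{s,J}-\varepsilon,F_{s,J})$, then $\hat x=x^{J\cup\{s\}}$ is a local minimizer of $\mathcal E(.,y)$ and $\rho(\hat x,y)\le\varepsilon$. Moreover, every local minimizer $x'$ of $\mathcal E(.,y+\varepsilon\mathbf 1_s)$ satisfies $\|x'-\hat x\|_\infty\ge\gamma$, where $\gamma>0$ depends only on $d$ and $\beta$.*

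A switch influences a sensor only through unbroken edges. The last proposition provides enough such connections.

**Proposition 4.5.** *Let $d\ge2$ and $\sigma\le\sigma_0$. There are $a,C>0$ such that, with $N=\lfloor ap\rfloor$, the following has probability tending to $1$. There are $N$ sensors $s$, for each of which one can find distinct switches $z_1,\dots,z_N$ such that $s'$ is joined to $z_k'$ by at most $Ck^{1/d}$ edges of $B_0$, for every $k\le N$.*

*Proof of Theorem 4.1.* Proposition 4.3 gives (i) and the lower bound in (ii).

For the rest, condition on the types of the blocks and on all data except those at the switches and sensors. This determines $B_0$. The remaining data are independent, and their densities on the prescribed intervals lie between $1/M$ and $M$, with $M$ independent of $n$. Assume the event of Proposition 4.5, and put $\varepsilon=2^{-N}$, with $n$ so large that $\varepsilon\le\delta$.

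For each of the $N$ sensors $s$, let $z_1,\dots,z_N$ be its list of switches, and set

$$U_s=\bigcup_{J\subset\{z_1,\dots,z_N\}}(F_{s,J}-\varepsilon,\,F_{s,J}).$$

By (10), $F_{s,J}$ is an affine function of the data at the switches. The coefficient of $y_{z_k}$ is $g_J(s',z_k)$. It vanishes if $z_k\notin J$. If $z_k\in J$, it is at least $\exp(-Ck^{1/d})$ by Lemma 3.1(iii). Lemma 3.2 and Remark 2 give $\mathbb E(1/|U_s|)\le C$.

All sensors are isolated in the graphs $B_J$, so the sets $U_s$ do not depend on the data at any sensor. By Proposition 4.4 they lie in $[1+3\beta/4,\,2+2\beta]$. Given the data at the switches, the events $\{y_s\in U_s\}$ are therefore independent, with probabilities at least $|U_s|/M$. The probability that none occurs is at most

$$\mathbb E\exp\Big(-\frac1M\sum_s|U_s|\Big)\le\mathbb E\,\frac M{\sum_s|U_s|}\le\frac M{N^2}\sum_s\mathbb E\,\frac1{|U_s|}\le\frac{MC}N.$$

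When one of them occurs, Proposition 4.4 applies, with $\varepsilon\le\exp(-cp)$. □

## 5. Appendix

**Proof of Lemma 4.2.** We have $\mathcal E=\min_BQ_B$, where

$$Q_B(x)=\|x-y\|^2+\beta\sum_{e\in B}(G_ex)^2+\beta\,\#\{e\notin B\}$$

is strictly convex with minimizer $g_By$. A local minimizer $x$ of $\mathcal E$ minimizes every $Q_B$ which equals $\mathcal E$ at $x$. If $|G_ex|=1$, two of these functions have gradients differing by $2\beta G_e^TG_ex\ne0$, which is impossible. If $\mu(x)>0$, then $\mathcal E=Q_{B(x)}$ near $x$. This proves the characterization, the strictness and the statement about paths. The equation at $v$ gives $|x_v-y_v|\le2d\beta$. By Lemma 3.1(i), $|G_eg_B(y'-y)|\le2\|y'-y\|_\infty$, whence $\rho(x,y)\ge\mu(x)/2$.

For (ii), let $x$ be a global minimizer and fix $e$. Put $B=B(x)\setminus\{e\}$, $\bar t=G_eg_By$ and $q=1+\beta G_eg_BG_e^T$. Since $\|g_B^{-1}\|\le1+4d\beta$, we have $q\ge q_0:=1+2\beta/(1+4d\beta)$. A rank-one update gives

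$$G_eg_{B\cup\{e\}}y=\bar t/q,\qquad\min Q_{B\cup\{e\}}-\min Q_B=\beta(\bar t^{\,2}/q-1).$$

Global minimality yields $|G_ex|\le q^{-1/2}$ if $e\in B(x)$, and $|G_ex|\ge q^{1/2}$ otherwise. Take $\mu_0=1-q_0^{-1/2}$. □

**Proof of Proposition 4.3.** Fix an edge set $B$ and an edge $e=\{u,v\}$. By Lemma 3.1, the coefficient of $y_u$ in $G_eg_By$ is $g_B(u,u)-g_B(v,u)\ge(1-\theta)^2$. Hence

$$\mathbb P\Big(\big||G_eg_By|-1\big|\le2\varepsilon\ \Big|\ y_w,\ w\ne u\Big)\le C\varepsilon. \tag{11}$$

If $\rho(y)\le\varepsilon$, Lemma 4.2 provides a local minimizer $x$ and an edge $e$ with $||G_ex|-1|\le2\varepsilon$. Summing (11) over all $B$ and $e$ gives the bound $Cp\,2^{dp}\varepsilon$.

To improve this, let $\varepsilon\le1/2$, and let $W$ be the connected component of $e$ in the edge set $B(x)\cup\{e\}$. Then $G_ex$ equals $G_eg_Wy$ or $G_eg_{W\setminus\{e\}}y$. Every $e'\in W$ satisfies $|G_{e'}x|\le2$, hence $|G_{e'}y|\le2+4d\beta$. For a given edge, the latter event has probability at most

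$$\omega:=\mathbb P\big(\sqrt2\,\sigma|\xi_u|\le2+4d\beta\big)<1.$$

If $W$ has $k$ edges, it contains at least $(k-2d)_+/(4d)$ pairwise disjoint edges which avoid $u$. The corresponding events are independent and do not involve $y_u$. Using (11), we get

$$\mathbb P(\rho(y)\le\varepsilon)\le Cp\varepsilon\sum_{k\ge1}\nu_k\,\omega^{(k-2d)_+/(4d)},$$

where $\nu_k$ bounds the number of connected sets of $k$ edges containing a given edge. For $d=1$ we may take $\nu_k=k$, and the series converges. In general we may take $\nu_k=(2d)^{2k}$, because such a set is traced by a walk of length $2k$ from $u$. Since $\omega\to0$ as $\sigma\to\infty$, the series converges for $\sigma\ge\sigma_1(d,\beta)$.

For the opposite inequality, choose $\lfloor n/4\rfloor^d$ disjoint cubes of side $4$. Each contains an edge $\{u,v\}$ together with all neighbors of $u$ and $v$. Consider the event

$$y_v\in[0,1],\qquad1<y_u-y_v<1+\varepsilon,\qquad y_w\le-2-2d\beta\ \text{ at the other neighbors }w.$$

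These events are independent, and each has probability at least $c\varepsilon$ since $f$ is bounded. If one occurs, take a global minimizer on $\Lambda\setminus\{u,v\}$ and extend it by $x_u=y_u$, $x_v=y_v$. The other neighbors have $x_w\le-2$, so this is a local minimizer by Lemma 4.2. Along any continuation, $u$ and $v$ remain isolated. Lowering $y_u$ by less than $\varepsilon$ then brings $x_u-x_v$ to $1$, which is impossible. Thus $\mathbb P(\rho(y)>\varepsilon)\le(1-c\varepsilon)^{\lfloor n/4\rfloor^d}$. □

**Proof of Proposition 4.4.** Call $v\in\Lambda_0$ *deep* if all pixels $w$ with $\|w-v\|_\infty\le r$ lie in plain or marked blocks. Lemma 4.2(i), Lemma 3.1(ii) and (9) give

$$|x_v^0|\le\delta+\theta^r(\delta+2d\beta)\le2\delta\quad\text{at every deep pixel}. \tag{12}$$

In particular, edges between deep pixels belong to $B_0$. The pixels of $\Lambda_0$ in the core of a marked block are deep.

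Let $K$ be a set of switches and sensors. Extend $x^0$ to $\tilde x$ by putting $\tilde x_z=x^0_{z'}$ for $z\in K$, and $\tilde x=y$ at the other removed pixels. Then $g_K^{-1}(x^K-\tilde x)$ is supported on $K$ and bounded by $3+2\beta$. By Lemma 3.1(i)–(ii),

$$|x^K_v-x^0_v|\le(3+2\beta)\,\theta^{\operatorname{dist}_\infty(v,K)},\qquad v\in\Lambda_0. \tag{13}$$

Let $z$ be the tip of a marked block, and put $\bar x=x^{K\setminus\{z\}}$ and $\bar g=g_{K\setminus\{z\}}$. The other tips are at distance more than $r$ from the core of this block. By (9), (12) and (13), $|\bar x|\le3\delta$ at the pixels of $\Lambda_0$ in this core. This proves the bounds on $F_{s,J}$.

If $z\in K$, put $t_z=x_z^K-x_{z'}^K$. The equations for $x^K$ give

$$x^K_v=\bar x_v+\beta t_z\,\bar g(v,z')\quad(v\neq z),\qquad t_z=\frac{y_z-\bar x_{z'}}{1+\beta+\beta\bar g(z',z')}. \tag{14}$$

Now take $K=J\cup\{s\}$. The assumption on $y_s$ gives $1-\varepsilon<t_s<1$. We check all the other edges.

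- For $z\in J$, (14) gives $0<t_z\le(1+\beta/2+3\delta)/(1+\beta)<1$.
- For a switch or sensor $z\notin K$, we have $\hat x_z-\hat x_{z'}\ge1+\beta/4-3\delta>1$.
- An edge of $\Lambda_0$ inside the core of a marked block belongs to $B_0$. By (14) and Lemma 3.1(iv), it satisfies $|G_e\hat x|\le6\delta+\theta<1$.
- Any other edge of $\Lambda_0$ is at distance at least $r-3$ from $K$. By (9) and (13), $|G_e\hat x-G_ex^0|\le\mu_0/2$, while $x^0$ has margin at least $\mu_0$.
- On an edge meeting a guard, one value is at most $-2$, and by (14) the other is at least $-3\delta$.

Hence $B(\hat x)=B_K$, and $\hat x$ is a local minimizer. All edges other than $\{s,s'\}$ have margin at least some $\mu_1>0$, depending only on $d$ and $\beta$.

Put $y'=y+\varepsilon\mathbf 1_s$. By (14), the difference of $g_Ky'$ across $\{s,s'\}$ exceeds $1$. So no local minimizer for $y'$ has $B_K$ as its set of unbroken edges, and $\rho(\hat x,y)\le\varepsilon$. A local minimizer $x'$ for $y'$ with $\|x'-\hat x\|_\infty<\mu_1/2$ must therefore have $B(x')=B_J$. But then $x'_s=y'_s$, and

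$$x'_s-\hat x_s\ge y_s-\hat x_s=\beta t_s\ge\beta/2.$$

Take $\gamma=\min\{\mu_1,\beta\}/2$. □

**Proof of Proposition 4.5.** We use the following facts on Bernoulli bond percolation on $\mathbb Z^d$, $d\ge2$. The first is classical [7]. The second follows from [1, Theorem 1.1] and the Borel–Cantelli lemma.

**Theorem 5.1.** *If bonds are open with probability greater than $1/2$, there is almost surely a unique infinite open cluster $\mathcal C$. Almost surely on $\{0\in\mathcal C\}$, the graph distance $D_{\mathcal C}$ in this cluster satisfies $\sup_{i\in\mathcal C\setminus\{0\}}D_{\mathcal C}(0,i)/\|i\|_1<\infty$.*

Give each site of $\mathbb Z^d$ its $2d$ half-bonds, open independently with probability $3/4$. A bond is open if both its halves are, which has probability $9/16$. Call a site active if at least one of its half-bonds is open, which has probability $1-4^{-2d}$. Independently, label each site switch, sensor or plain, with probabilities $\pi_0$, $\pi_0$ and $1-2\pi_0$.

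Index the blocks by $\{1,\dots,m\}^d$. A site is active with a given label with probability at most that of the corresponding type of block. The blocks being independent, we can couple the two models site by site so that the block of every active site has the type given by its label.

By the ergodic theorem, the sites of $\mathcal C$ labelled switch have positive density. Combine this with Theorem 5.1. Almost surely on $\{0\in\mathcal C\}$, there is a finite $C_1$ such that, for every $k\ge1$, at least $k$ of these sites lie within $D_{\mathcal C}$-distance $C_1k^{1/d}$ of $0$. Fix a deterministic $C_1$ such that, with positive probability, $0$ belongs to $\mathcal C$, is labelled sensor and has this property.

Apply the ergodic theorem to the translates of this event. With probability tending to $1$, at least $cm^d$ such sensor sites lie in $[m/4,3m/4]^d$. For $k\le(m/(5C_1))^d$, the corresponding open paths stay in $\{1,\dots,m\}^d$.

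It remains to pass from blocks to pixels. The two blocks of an open bond are plain or marked. The segment joining their centers avoids all tips and guards, since these differ from the center of their block in every coordinate and $d\ge2$. Its pixels are deep, so its $4r+1$ edges belong to $B_0$ by (12). Within a marked block, a coordinatewise monotone path joins the anchor to the center in at most $3d$ steps, through deep pixels of $\Lambda_0$. An open path of $\ell$ bonds thus gives a path in $B_0$ of length at most $(4r+1)\ell+6d$ between the anchors. Since $m\ge cn$, the proposition holds for $a$ small enough. □
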